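# How smoothness sets the cost of strong interactions in nonparametric graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric pairwise graphical model attaches an unknown function of two variables to each edge. High-dimensional guarantees for recovering its graph, such as that of Janofsky (2018) for regularized quadratic scoring, rest on eigenvalue and incoherence conditions. We remove both conditions, keep only smoothness and bounded bivariate marginals, and determine the minimax sample size. Let $\kappa$ bound the total Hölder norm of order $b\in(0,2]$ of the potentials at a vertex. When the dimension $d$ is large and every edge has strength at least $\rho$, exact recovery takes order $\kappa^{4/b}\rho^{-2}\log d$ observations. When weaker edges may be present, finding those of strength $\rho$ without false positives takes order $(\kappa^{4/b}+\kappa^{2+2/b})\rho^{-2}\log d$, which we attain in polynomial time. Smoothness beyond $b=2$ changes neither exponent. For Sobolev potentials with $\kappa$ and $\rho$ fixed, the admissible dimension grows from $\log d=o(n^{(2r-1)/(2r+13)})$ to $\log d=o(n)$.

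## 1 Introduction

Pairwise graphical models describe conditional dependence among many variables through functions of two variables at a time. Leaving these functions unspecified protects against a wrong parametric form, but the likelihood is then out of computational reach. Janofsky (2018) showed that penalized score matching on a Legendre expansion recovers the graph without the likelihood. His theorem assumes bounded degree, a well-conditioned population matrix and incoherence. These conditions leave open how the difficulty grows as interactions become stronger or more numerous. For discrete variables the growth can be exponential (Santhanam and Wainwright, 2012).

We show that for nonparametric potentials the growth is a power of the total interaction strength, and that the power is determined by their smoothness. Our estimator hides each observation among the corners of a small rectangle, fits a model for which corner was observed, and corrects the bias of that fit. We prove parameter and model selection consistency with no condition on eigenvalues, incoherence or degree. We then prove matching lower bounds. These use a multiscale construction in which rough potentials hold a sum of six variables almost constant while every bivariate marginal stays bounded.

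## 2 Background

### 2.1 Graphical Models

Let $V=\{1,\dots,d\}$ with $d\ge2$, and let $X\in[0,1]^d$ have density
$$p(x)\propto\exp\Big\{\sum_{i\le j}\psi^*_{ij}(x_i,x_j)\Big\}.$$
The terms with $i=j$ are the vertex potentials. For $i<j$ we take $\psi^*_{ij}$ to integrate to zero in each argument. Then $E=\{(i,j):i<j,\ \psi^*_{ij}\neq0\}$ is the conditional independence graph. With $\phi_k$ the orthonormal Legendre polynomials on $[0,1]$, put
$$\theta_{ij}^{kl}=\iint\psi^*_{ij}(x,y)\phi_k(x)\phi_l(y)\,dx\,dy,\qquad k,l\ge1 .$$
As in Janofsky (2018), the *strength* of an edge is $\max_{k,l}|\theta_{ij}^{kl}|$. We write $E_\rho$ for the set of edges of strength at least $\rho$.

Given a norm $\|\cdot\|$ on functions on $[0,1]^2$, the *width* of the model is $\max_i\sum_j\|\psi^*_{ij}\|$, where $\psi^*_{ji}$ means $\psi^*_{ij}$. Our examples are the Sobolev norms $W_2^r$ and the Hölder norms $C^b$. Here $C^1$ means Lipschitz and $C^2$ means Lipschitz gradient.

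### 2.2 Scoring Rules

Let a label $\sigma$ have law $\pi$ on a finite set, and let $\pi'$ be a forecast. The *log score* is $-\log\pi'(\sigma)$. Its divergence satisfies $\mathrm{KL}(\pi\,|\,\pi')\ge\frac12\|\pi-\pi'\|_2^2$ by Pinsker's inequality. The *Brier score* is $\|e_\sigma-\pi'\|_2^2$, with $e_\sigma$ the indicator vector of $\sigma$. Its divergence is $\|\pi-\pi'\|_2^2$. We apply both scores to conditional laws in which the normalizing constant of $p$ cancels.

## 3 Previous Work

The closest result is the nonparametric selection theorem of Janofsky (2018). It treats $W_2^r$ potentials with bounded degree and bounded bivariate marginals, under eigenvalue and incoherence conditions. In the form used in its proof, it requires
$$\log(nd)=o\big(n^{\frac{2r-1}{2r+13}}\big),\qquad \rho^2\gg n^{-\frac{2r+1}{2r+13}}\log(nd). \tag{1}$$
At $r=2$ the first exponent is $3/17$. The intractable penalized likelihood of Janofsky (2015) reaches $3/7$, and the 2018 paper asks whether a tractable method can do as well.

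Sun, Kolar and Xu (2015), Lin, Drton and Shojaie (2016) and Fan et al. (2026) also analyze score matching under conditions of incoherence type. Kwon et al. (2026) allow non-pairwise densities in fixed dimension. For finite bases, Shah, Shah and Wornell (2021) avoid incoherence with a sample size exponential in the degree. For polynomial energies, Smedira et al. (2026) obtain a bound polynomial in both the width and the dimension. Their curvature argument uses small cells on which the density is nearly constant.

Several of our ingredients are borrowed. Contrasting an observation with a perturbed copy is the idea of Ceylan and Gutmann (2018). Width-constrained logistic fits follow Klivans and Meka (2017) and Wu, Sanghavi and Dimakis (2019). Our correction uses balancing weights in the manner of Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). It is related to doubly robust odds ratio estimation (Tchetgen Tchetgen, Robins and Rotnitzky, 2010). In the lower bound, masking an edge by weak common neighbors adapts Ren et al. (2015). Auxiliary variables are a known way to create higher-order interactions (see Bresler, Koehler and Moitra, 2019), and ours are built from Riesz products.

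## 4 Local Contrast Estimator

Let $\kappa\ge1$ bound the width, and let $b\in(0,2]$ be the smoothness exponent of Assumption 5.1 below. Fix $i<j$.

### 4.1 Reduction to Two-by-Two Tables

Put $M=\lceil\kappa^{1/b}\rceil$ and $h=1/M$, and cut $[0,1]$ into cells $I_1,\dots,I_M$ of length $h$. To move a point $x\in I_a$, choose one of $a-1,a,a+1$ uniformly, replace it by $a$ if it is out of range, and draw $x'$ uniformly from the chosen cell. For uniform $x$, the pair $(x,x')$ has a symmetric law $\mu$. Its density is $M/3$ on products of adjacent cells and $M\nu_a/3$ on $I_a^2$, where $\nu_a\in\{1,2,3\}$ counts the choices leading to $a$.

For each observation, move $X_i$ and $X_j$ independently, and draw independent uniform signs $\sigma=(\sigma_1,\sigma_2)$. Set
$$U_i^{\sigma_1}=X_i,\quad U_i^{-\sigma_1}=X_i',\qquad U_j^{\sigma_2}=X_j,\quad U_j^{-\sigma_2}=X_j'.$$
Let $U=(U_i^+,U_i^-,U_j^+,U_j^-)$ and $W=(U,z)$, where $z$ holds the other $d-2$ coordinates of $X$. For each $\sigma\in\{\pm\}^2$ write $x^\sigma=(U_i^{\sigma_1},U_j^{\sigma_2},z)$. Thus $W$ describes a rectangle, and the label tells which corner was observed.

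By symmetry of $\mu$, the pair $(W,\sigma)$ has density $\frac14p(x^\sigma)$ with respect to the product of $\mu^2=\mu\otimes\mu$, $dz$ and counting measure. Hence $\sigma$ has conditional law $\pi=\pi_{\psi^*}$ given $W$, where
$$\pi_\psi(\sigma\mid W)\propto\exp\Big\{\sum_e\psi_e(x^\sigma_e)\Big\}.$$
Here $e$ runs over the $2d-1$ pairs containing $i$ or $j$. The true potentials lie in $\Psi=\{\psi:\sum_e\|\psi_e\|\le2\kappa\}$.

For a function $\chi$ on the square, define
$$J_\chi(U)=\tfrac14\sum_\sigma\sigma_1\sigma_2\,\chi(U_i^{\sigma_1},U_j^{\sigma_2}).$$
Terms that depend on at most one sign cancel from such a sum, so
$$\tfrac14\sum_\sigma\sigma_1\sigma_2\log\pi_\psi(\sigma\mid W)=J_{\psi_{ij}}(U). \tag{2}$$

Each coefficient is an average of these local contrasts. Define antisymmetric functions by
$$f_k(x,x')=\frac{3}{\nu_a}\{\phi_k(x)-\phi_k(x')\}\ \text{ on }I_a^2,\qquad g_k(x,x')=-g_k(x',x)=3M\int_0^{a/M}\phi_k\ \text{ on }I_a\times I_{a+1},$$
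and by zero elsewhere. Put
$$v_1=\frac{g_k\otimes g_l}{9M^2},\qquad v_0=\frac{f_k\otimes f_l+f_k\otimes g_l+g_k\otimes f_l}{72M},\qquad T(v)=\int vJ_{\psi^*_{ij}}\,d\mu^2 .$$

**Proposition 4.1.** *We have $|v_1|\le1$, $\int v_0^2\,d\mu^2\le1$, and*
$$\theta_{ij}^{kl}=9M^2\,T(v_1)+72M\,T(v_0). \tag{3}$$

### 4.2 Pilot Fit and Correction

For notational ease we take $2n$ i.i.d. observations and split them in half. Choose $L$ with $\log(2d)\le L\le n$, and put $\tau=\sqrt{L/n}$. Given $v$ with $\int v^2d\mu^2\le1$, let $\bar v$ be $v$ clipped to $[-1/\tau,1/\tau]$, and let $\omega=|\bar v|$. We estimate $T(v)$ in three steps, using the constants $c_0$ and $B$ of Lemma 8.1. Each minimization may be carried out to within $\tau$.

1. **Pilot.** Compute $\widehat\psi$ from the first half, and write $\widehat\pi=\pi_{\widehat\psi}$. The *convex pilot* minimizes the average of $-\omega(U)\log\pi_\psi(\sigma\mid W)$ over $\Psi$. The *sparse pilot*, for a degree bound $s\ge1$, minimizes the average unweighted Brier score over members of $\Psi$ with at most $2s+2$ nonzero components.

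2. **Weights.** On the second half, without using its labels, minimize the imbalance
$$\mathcal I(w)=\sup_{\|\chi\|\le\kappa}\Big|\frac1n\sum_{t=1}^n w_tJ_\chi(U^{(t)})-\int\bar vJ_\chi\,d\mu^2\Big|$$
subject to $|w_t|\le B\,\omega(U^{(t)})\,1\{\min_\sigma\widehat\pi(\sigma\mid W^{(t)})\ge c_0\}$.

3. **Correction.** With $\xi=\sigma_1\sigma_2/\{4\widehat\pi(\sigma\mid W)\}$, return
$$\widehat T(v)=\int\bar vJ_{\widehat\psi_{ij}}\,d\mu^2+\frac1n\sum_{t=1}^n w_t\xi^{(t)} .$$

Substituting in (3), with the convex pilot in both terms, defines $\widehat\theta_{ij}^{kl}$. Using the sparse pilot for $v_1$ and the convex pilot for $v_0$ defines $\widetilde\theta_{ij}^{kl}$.

## 5 Main Results

**Assumption 5.1.** There are constants $b\in(0,2]$, $r>0$ and $A\ge1$ with the following properties.

(i) If $\|\chi\|\le1$, then $|\chi|\le A$. On every axis-parallel square of side $t$ in $[0,1]^2$, such a $\chi$ oscillates by at most $At^{b\wedge1}$ and is uniformly within $At^b$ of an affine function.

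(ii) For every $\varepsilon>0$, the unit ball has a sup-norm $\varepsilon$-net of log-cardinality at most $A\varepsilon^{-2/r}$.

The Hölder norm $C^r$ satisfies this with $b=r\wedge2$ (Kolmogorov and Tikhomirov, 1959). For $r>1$, the norm $W_2^r$ satisfies it with any $b\in(0,2]$ smaller than $r-1$, by Sobolev embedding and Birman and Solomjak (1967).

**Assumption 5.2.** The width is at most $\kappa$, where $\kappa\ge1$.

**Assumption 5.3.** Every bivariate marginal density satisfies $0<\underline\epsilon\le p_{ij}\le\bar\epsilon$.

The last assumption is the one made by Janofsky (2018). In the upper bounds all three are in force, and $C,c>0$ depend only on $b,r,A,\underline\epsilon,\bar\epsilon$. Define
$$R_n=\begin{cases}n^{-1/2},&r>1,\\ n^{-1/2}\log(en),&r=1,\\ n^{-r/2},&r<1.\end{cases}$$

### 5.1 Parameter Consistency

**Theorem 5.4.** *For each $i<j$ and $k,l\ge1$, with probability at least $1-12e^{-L}$,*
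$$|\widehat\theta_{ij}^{kl}-\theta_{ij}^{kl}|\le C\big(\kappa^{2/b}+\kappa^{1+1/b}\big)\sqrt{\frac Ln}+C\kappa^{1+2/b}R_n .$$
*If the degree is at most $s$, then with the same probability*
$$|\widetilde\theta_{ij}^{kl}-\theta_{ij}^{kl}|\le C\kappa^{2/b}\Big(\sqrt{\frac Ln}+\frac{sL}{n}\Big)+C\kappa^{1+2/b}R_n\sqrt{\log(2s)} .$$

**Remark 5.5.** The bounds do not depend on $k$ or $l$, and the first needs no sparsity. For $r>1$ and bounded width, every coefficient is estimated at the parametric rate.

### 5.2 Model Selection

For $0<\rho\le1$ and $1\le s\le\infty$, define
$$\mathcal N(s)=\frac{\kappa^{4/b}}{\rho^2}+\kappa^{2/b}\min\Big\{\frac s\rho,\ \frac{\kappa^2}{\rho^2}\Big\}.$$
For a large constant $C$, let $n_0$ be the least integer such that $C\kappa^{1+2/b}R_n\sqrt{\log(2\kappa/\rho)}\le\rho$ for all $n\ge n_0$. This number does not depend on $d$ and is polynomial in $\kappa/\rho$. For $r>1$ it is $O(\kappa^{2+4/b}\rho^{-2}\log(2\kappa/\rho))$.

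**Theorem 5.6.** *Let $0<\delta\le1/2$ and $n\ge n_0$, and put $L_0=\log(d\kappa/(\rho\delta))$. In each case below, thresholding the estimated coefficients gives an edge set with*
$$\mathbb P\big(E_\rho\subseteq\widehat E\subseteq E\big)\ge1-\delta .$$

*(a) The graph is arbitrary and $n\ge C\mathcal N(\infty)L_0$.*

*(b) The degree is at most $s$ and $n\ge C\mathcal N(s)L_0$.*

*(c) Every edge has strength at least $\rho$ and $n\ge C\kappa^{4/b}\rho^{-2}L_0$. In this case the conclusion is $\widehat E=E$.*

*For Hölder and Sobolev norms, the procedure runs in polynomial time in case (a), and in all three cases if $b\le1$.*

**Remark 5.7.** Suppose the degree and the $W_2^r$ norms of the potentials are uniformly bounded, with $r>1$. Then $\kappa=O(1)$. If the minimum edge strength satisfies $\rho^2\gg\log(nd)/n$, part (a) gives $\mathbb P(\widehat E=E)\to1$. This improves both requirements in (1), and for fixed $\rho$ it allows $\log d=o(n)$. It also answers the question recalled in Section 3.

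### 5.3 Optimality

**Theorem 5.8.** *Let the norm be $C^r$ with $r>0$ and $b=r\wedge2$, or $W_2^r$ with $r>3$ and $b=2$. There are constants $C,c>0$, depending only on the norm, for which the following holds. Suppose*
$$\underline\epsilon\le c,\quad\bar\epsilon\ge C,\quad\kappa\ge C,\quad\rho\le c,\quad s\ge C\log^2\kappa,\quad d\ge(\kappa/\rho)^C .$$
*If $n\le c\,\mathcal N(s)\log d$, then for every estimator based on $n$ observations, some model of degree at most $s$ satisfying Assumptions 5.2 and 5.3 has*
$$\mathbb P\big(E_\rho\subseteq\widehat E\subseteq E\big)<2/3 .$$
*If $n\le c\,\kappa^{4/b}\rho^{-2}\log d$, this model can be chosen with $E=E_\rho$.*

**Remark 5.9.** At fixed confidence, Theorems 5.6 and 5.8 agree up to constants once $d$ is large enough to absorb $n_0$. For $r>1$ it suffices that $\log d\ge C\kappa^2\log(\kappa/\rho)$. For $r\le1$ it suffices that $\log d$ exceed a fixed power of $\kappa/\rho$. With no bound on the degree, the minimax sample size is then of order $\kappa^\gamma\rho^{-2}\log d$, with $\gamma$ as follows.

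| Hölder order | All edges have strength at least $\rho$ | Weaker edges allowed |
|---|---|---|
| $0<r\le1$ | $4/r$ | $4/r$ |
| $1\le r\le2$ | $4/r$ | $2+2/r$ |
| $r\ge2$ | $2$ | $3$ |

So weak edges raise the exponent exactly when the potentials are smoother than Lipschitz. A uniform coefficient error below $\rho/2$ yields a correct $\widehat E$ by thresholding, so the lower bound also applies to parameter estimation.

## 6 Algorithms

We show that $\widehat\theta_{ij}^{kl}$ can be computed in time polynomial in $n,d,\kappa,k,l$. Arithmetic operations and evaluations of explicit functions count as unit operations.

On each product of cells, $\bar v$ is bounded and Lipschitz, with constants polynomial in these quantities. A Riemann sum on a grid of polynomial size therefore approximates $\int\bar vJ_\chi\,d\mu^2$ to within $\tau$, uniformly over $\|\chi\|\le C\kappa$. All three steps then involve each potential only through its values on a set $Y$ of polynomial size.

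For $C^b$ with $b\le1$, impose on these values the linear constraints $|a_y|\le t$ and $|a_y-a_{y'}|\le t|y-y'|^b$ for $y,y'\in Y$. For $1<b\le2$, add gradient variables $a'_y$ and impose instead
$$|a_y|,\,|a'_y|_\infty\le t,\qquad|a_{y'}-a_y-a'_y\cdot(y'-y)|\le t|y-y'|^b,\qquad|a'_y-a'_{y'}|_\infty\le t|y-y'|^{b-1}.$$
By Whitney's extension theorem (Stein, 1970, Chapter VI), the least feasible $t$ is within constant factors of the least $C^b$ norm of an interpolant. Smoother Hölder classes can be run as $C^2$, since $b$ and $R_n$ are the same. For $W_2^r$, the least interpolating norm is equivalent to the ellipsoidal norm given by the Matérn kernel matrix on $Y$.

Steps 1 and 2 thus become explicit convex programs of polynomial size. The resulting pilot has total norm at most $C\kappa$ and empirical score at most that of $\psi^*$ plus $\tau$. The resulting weights have imbalance at most $C(\min\mathcal I+\tau)$. These relaxations change only constants in the proofs.

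## 7 Discussion

Under bounded bivariate marginals, nonparametric graph selection needs no incoherence or eigenvalue condition. Its cost in high dimension is a power of the width, and the formula for the exponent changes at Hölder orders one and two.

The results assume a correctly specified model on the cube, and the estimator uses known bounds on the width and the marginals. Three questions remain open. First, we have not optimized $n_0$, so the bounds match only for large $d$. Second, for $W_2^r$ with $r\le3$, the exponent of $\kappa$ is only an upper bound. Third, for $b>1$, our optimal exact recovery uses the sparse pilot, which requires exhaustive search. In polynomial time we obtain the exponent $2+2/b$ in place of $4/b$.

## 8 Proofs

*Proof of Proposition 4.1.* Fix $x\in I_a$, and let $\bar\phi$ be the mean of $\phi_k$ on $I_a$. Under $\mu$, the conditional mean of $f_k(x,x')$ given $x$ is $\phi_k(x)-\bar\phi$. That of $g_k(x,x')$ is
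$$M\int_0^{a/M}\phi_k-M\int_0^{(a-1)/M}\phi_k=\bar\phi .$$
This also holds in the end cells, because $\int_0^1\phi_k=0$. By antisymmetry, for every bounded $\chi$ on $[0,1]$,
$$\int\chi\phi_k=\frac12\int\{\chi(x)-\chi(x')\}(f_k+g_k)\,d\mu .$$
Applying this in both arguments gives (3). The norm bounds follow from $|g_k|\le3M$ and $\|f_k\|_{L^2(\mu)}\le6$. ∎

Put $D=\kappa h^{b\wedge1}$. Since $\frac14\le\kappa h^b\le1$ and $b\wedge1\le b\le1+(b\wedge1)$,
$$\tfrac14\le D\le M,\qquad M^2\le4\kappa^{2/b},\qquad M^2D\le4(\kappa^{2/b}+\kappa^{1+1/b}). \tag{4}$$
For each pair $e$, the four points $x_e^\sigma$ lie in a square of side $\min(2h,1)$. The contrast $J$ vanishes on affine functions. Assumption 5.1(i) therefore gives
$$|\chi(x_e^\sigma)-\chi(x_e^{++})|\le2Ah^{b\wedge1}\|\chi\|,\qquad|J_\chi|\le4A\|\chi\|/\kappa . \tag{5}$$

The next lemma takes the place of an eigenvalue condition. It shows that, wherever the rectangle lies, all four corners are plausible with probability bounded away from zero.

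**Lemma 8.1.** *Let $q_0=e^{-32A}\underline\epsilon^2/(4\bar\epsilon)$, $c_0=q_0/(16\bar\epsilon)$ and $B=2/q_0$. Let $\mathcal G=\{W:\min_\sigma\pi(\sigma\mid W)\ge2c_0\}$. For every $u$ in the support of $\mu^2$,*
$$q(u):=\frac14\int\sum_\sigma p(x^\sigma)\,1_{\mathcal G}(u,z)\,dz\ge\frac1B .$$

*Proof.* Take a square $Q\subseteq[0,1]^2$ of side $\min(2h,1)$ containing the rectangle. Call its center $y_0$ and its vertices $y_1,\dots,y_4$. For fixed $z$, the function $\log p(\cdot,z)$ is within $2\kappa A(2h)^b\le8A$ of an affine function $a$ on $Q$. Reflection through $y_0$ shows that $\min_Qa=2a(y_0)-\max_{1\le t\le4}a(y_t)$. Hence
$$\min_\sigma p(x^\sigma)\ge e^{-32A}\,\frac{p(y_0,z)^2}{\sum_{t=1}^4p(y_t,z)} .$$
Integrating and applying Cauchy–Schwarz,
$$\int\min_\sigma p(x^\sigma)\,dz\ge e^{-32A}\frac{p_{ij}(y_0)^2}{\sum_{t=1}^4p_{ij}(y_t)}\ge q_0 .$$
The minimum is at most $\frac14\sum_\sigma p(x^\sigma)$ on $\mathcal G$, and at most $2c_0\sum_\sigma p(x^\sigma)$ off $\mathcal G$. So $q_0\le q(u)+8c_0\bar\epsilon=q(u)+q_0/2$. ∎

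From now on, expectations involving $\widehat\pi$ are conditional on the first half of the sample. Put $\Delta(W)=\|\widehat\pi(\cdot\mid W)-\pi(\cdot\mid W)\|_2^2$ and $\widehat\chi=\psi^*_{ij}-\widehat\psi_{ij}$. Then $\Delta\le2$ and $\|\widehat\chi\|\le C\kappa$.

**Lemma 8.2.** *If $\min_\sigma\widehat\pi(\sigma\mid W)\ge c_0$, then $|\mathbb E[\xi\mid W]-J_{\widehat\chi}(U)|\le C\Delta(W)$.*

*Proof.* Let $y_\sigma=\pi(\sigma\mid W)/\widehat\pi(\sigma\mid W)-1$. By (2) and $\sum_\sigma\sigma_1\sigma_2=0$, the difference equals
$$\tfrac14\sum_\sigma\sigma_1\sigma_2\{y_\sigma-\log(1+y_\sigma)\}.$$
If $\Delta\le c_0^2/4$, then every $|y_\sigma|\le1/2$, and this is at most $\sum_\sigma y_\sigma^2\le\Delta/c_0^2$ in absolute value. Otherwise use $|\xi|\le1/(4c_0)$ and (5), which bound the difference by a constant and hence by $C\Delta$. ∎

## 9 Parameter Estimation

Write $P$ for expectation over $(W,\sigma)$ and $P_n$ for the average over the relevant half of the sample. All function classes below are separable in sup norm. Besides symmetrization and the inequalities of Dudley, Hoeffding and McDiarmid, we use two results.

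*Talagrand's inequality* (Bousquet, 2002). If a class satisfies $|f|\le K_1$ and $Pf^2\le K_2$, then with probability at least $1-e^{-x}$,
$$\sup|(P_n-P)f|\le C\Big(\mathbb E\sup|(P_n-P)f|+\sqrt{K_2x/n}+K_1x/n\Big). \tag{6}$$

*Vector contraction* (Maurer, 2016). If $F_t:\mathbb R^4\to\mathbb R$ are 1-Lipschitz and the $\varepsilon$'s are independent uniform signs, then for any bounded set of arrays $(a_t)$,
$$\mathbb E\sup_a\sum_t\varepsilon_tF_t(a_t)\le\sqrt2\,\mathbb E\sup_a\sum_{t,\sigma}\varepsilon_{t\sigma}a_{t\sigma}.$$

The density of $U$ with respect to $\mu^2$ is at most $\bar\epsilon$, so $P\omega^2\le\bar\epsilon$. Also $\omega\le1/\tau$. For a class with $|f|\le G\omega$, (6) therefore gives, with probability at least $1-e^{-L}$,
$$\sup|(P_n-P)f|\le C\big(\mathbb E\sup|(P_n-P)f|+G\tau\big). \tag{7}$$

**Lemma 9.1.** *Let $S_\psi$ be the log score or the Brier score of $\pi_\psi$. Let $\Psi'\subseteq\Psi$ consist of the elements supported on a fixed set of $N$ pairs. For any weight $\omega(U)\ge0$ with $P\omega^2\le\bar\epsilon$,*
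$$\mathbb E\sup_{\psi\in\Psi'}\big|(P_n-P)\,\omega\,(S_\psi-S_0)\big|\le C\Big(\kappa R_n+D\sqrt{\log(2N)/n}\Big).$$

*Proof.* Both scores are Lipschitz, with an absolute constant, in the four logits $\sum_e\{\psi_e(x_e^\sigma)-\psi_e(x_e^{++})\}$. The class contains zero, so the two signs of the absolute value can be treated separately. Symmetrization and vector contraction bound the left side by $C\kappa\,\mathbb E\max_eZ_e$, where
$$Z_e=\sup_{\|\chi\|\le1}\frac1n\sum_{t,\sigma}\varepsilon_{t\sigma}\,\omega(U^{(t)})\{\chi(x_e^{(t),\sigma})-\chi(x_e^{(t),++})\}.$$
Condition on the data, and put $\Omega=(P_n\omega^2)^{1/2}$. Dudley's bound and Assumption 5.1(ii) give
$$\mathbb E_\varepsilon Z_e\le C\Omega\inf_{0<\eta\le A}\Big(\eta+n^{-1/2}\int_\eta^At^{-1/r}\,dt\Big)\le C\Omega R_n . \tag{8}$$
By (5), flipping $\varepsilon_{t\sigma}$ changes $Z_e$ by at most $C\omega(U^{(t)})h^{b\wedge1}/n$. McDiarmid's inequality makes $Z_e-\mathbb E_\varepsilon Z_e$ sub-Gaussian with scale $C\Omega h^{b\wedge1}/\sqrt n$. Hence
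$$\mathbb E_\varepsilon\max_eZ_e\le C\Omega\big(R_n+h^{b\wedge1}\sqrt{\log(2N)/n}\big).$$
Finally, $\mathbb E\Omega\le\sqrt{\bar\epsilon}$. ∎

**Lemma 9.2.** *With probability at least $1-e^{-L}$, the convex pilot satisfies*
$$P(\omega\Delta)\le C(D\tau+\kappa R_n).$$
*If the degree is at most $s$, then with the same probability the sparse pilot satisfies*
$$P\Delta\le C\big(\tau+s\tau^2+\kappa R_n\sqrt{\log(2s)}\big).$$

*Proof.* For the log score, Pinsker's inequality and the definition of the pilot give
$$\tfrac12P(\omega\Delta)\le P\,\omega(S_{\widehat\psi}-S_{\psi^*})\le2\sup_\Psi|(P_n-P)\,\omega(S_\psi-S_0)|+\tau .$$
By (5), $|S_\psi-S_0|\le CD$. Now apply (7) and Lemma 9.1 with $N=2d-1$, and recall that $D\ge1/4$.

For the Brier score, put $f_\psi=S_\psi-S_{\psi^*}$. Then $|f_\psi|\le2$, $Pf_\psi=P\|\pi_\psi-\pi\|_2^2$ and $Pf_\psi^2\le8Pf_\psi$. For a large constant $C_1$, let
$$\eta=2\tau+C_1\big(s\tau^2+\kappa R_n\sqrt{\log(2s)}\big),\qquad\tilde f_\psi=\frac{\eta}{\max(\eta,Pf_\psi)}f_\psi .$$
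These functions satisfy $P\tilde f_\psi^2\le8\eta$, and the rescaling does not increase $|(P_n-P)f_\psi|$.

There are at most $(2d)^{2s+2}$ supports. On each, apply (6) with $x=5sL$ and Lemma 9.1 with weight one, noting that $D/\sqrt n\le\kappa R_n$. By a union bound, with probability at least $1-e^{-L}$,
$$\sup|(P_n-P)\tilde f_\psi|\le C\big(\kappa R_n\sqrt{\log(2s)}+\sqrt{\eta s\tau^2}+s\tau^2\big)<\eta/2 .$$
Since $\psi^*$ is feasible, $P_nf_{\widehat\psi}\le\tau$. If $Pf_{\widehat\psi}>\eta$, we would get $(P-P_n)\tilde f_{\widehat\psi}\ge\eta-\tau\ge\eta/2$, a contradiction. ∎

**Lemma 9.3.** *For either pilot, conditionally on the first half and with probability at least $1-5e^{-L}$,*
$$|\widehat T(v)-T(v)|\le C\big(\tau+\kappa R_n+P(\omega\Delta)\big).$$

*Proof.* Define $w^\circ(W)=\bar v(U)1_{\mathcal G}(W)/q(U)$. By Lemma 8.1 and the definition of $q$,
$$|w^\circ|\le B\omega,\qquad P(w^\circ J_\chi)=\int\bar vJ_\chi\,d\mu^2\quad\text{for all }\chi .$$
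We apply (7) three times: to the function $\omega^2$ with $G=1/\tau$, to the function $\omega\Delta$ with $G=2$, and to the class $\{w^\circ J_\chi:\|\chi\|\le\kappa\}$ with $G=4AB$. For a single function the expectation term is at most $G\sqrt{\bar\epsilon/n}$. For the class it is at most $C\kappa R_n$, by symmetrization and the argument for (8). So with probability at least $1-3e^{-L}$,
$$P_n\omega^2\le C,\qquad P_n(\omega\Delta)\le P(\omega\Delta)+C\tau,\qquad\mathcal I(w^\circ)\le C(\tau+\kappa R_n). \tag{9}$$

The weights $w^\circ1\{\min_\sigma\widehat\pi\ge c_0\}$ are feasible in Step 2. Where they differ from $w^\circ$, some entry of $\pi$ is at least $2c_0$ while the same entry of $\widehat\pi$ is below $c_0$, so $\Delta\ge c_0^2$. The difference between the two weights is thus at most $B\omega\Delta/c_0^2$. By (5), the chosen weights satisfy
$$\mathcal I(w)\le C\big(\mathcal I(w^\circ)+P_n(\omega\Delta)+\tau\big).$$

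Now decompose the error as
$$\begin{aligned}\widehat T(v)-T(v)={}&\int(\bar v-v)J_{\psi^*_{ij}}\,d\mu^2+\Big\{P_n(wJ_{\widehat\chi})-\int\bar vJ_{\widehat\chi}\,d\mu^2\Big\}\\&+P_n\,w\big(\mathbb E[\xi\mid W]-J_{\widehat\chi}\big)+P_n\,w\big(\xi-\mathbb E[\xi\mid W]\big).\end{aligned}$$
We bound the four terms in absolute value. The first is at most $C\tau$, by (5) and $|v-\bar v|\le\tau v^2$. The second is at most $C\mathcal I(w)$. The third is at most $CP_n(\omega\Delta)$, by Lemma 8.2.

For the fourth, condition also on all the $W^{(t)}$. The weights are then fixed, the labels are independent, and $|w_t\xi^{(t)}|\le C\omega(U^{(t)})$. Hoeffding's inequality bounds the term by $C\tau(P_n\omega^2)^{1/2}$ with probability at least $1-2e^{-L}$. Combining these bounds with (9) proves the lemma. ∎

*Proof of Theorem 5.4.* By Lemmas 9.2 and 9.3, the convex pilot estimates $T(v)$ to within $C(D\tau+\kappa R_n)$ with probability at least $1-6e^{-L}$. Substituting in (3) and using (4) gives the first bound.

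For $v_1$ we have $\omega\le1$, so $P(\omega\Delta)\le P\Delta$. The error of $\widetilde\theta_{ij}^{kl}$ is therefore at most
$$CM^2\big(\tau+s\tau^2+\kappa R_n\sqrt{\log(2s)}\big)+CM(D\tau+\kappa R_n).$$
Since $D\le M$, the second term is absorbed by the first. ∎

## 10 Model Selection

*Proof of Theorem 5.6.* By Assumption 5.1(i) and Jackson's theorem, $\psi^*_{ij}$ is uniformly within $C\kappa m^{-(b\wedge1)}$ of a polynomial of degree $m$ in each variable. Choose $m$, polynomial in $\kappa/\rho$, so that this distance is below $\rho$. By orthogonality, $|\theta_{ij}^{kl}|<\rho$ whenever $\max(k,l)>m$.

Put $L=\log(12d^2m^2/\delta)\le CL_0$. Include $(i,j)$ in $\widehat E$ when some estimated coefficient with $k,l\le m$ exceeds $\rho/2$ in absolute value. If all these estimates have error below $\rho/2$, then $E_\rho\subseteq\widehat E\subseteq E$.

In case (a), the first bound of Theorem 5.4 and a union bound give this accuracy with probability at least $1-\delta$.

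In case (b), suppose first that $s\ge\kappa^2/\rho$ or $b\le1$. Then $\mathcal N(\infty)\le2\mathcal N(s)$, and case (a) applies. Otherwise use $\widetilde\theta$ and the second bound of Theorem 5.4, noting that $\log(2s)\le2\log(2\kappa/\rho)$.

In case (c), each edge potential has norm at least $\rho/A$, so the degree is at most $s=\lfloor A\kappa/\rho\rfloor$. Since $b\le2$, we have $\mathcal N(s)\le C\kappa^{4/b}\rho^{-2}$, and case (b) applies. The running time follows from Section 6. ∎

For the lower bound, constants depend only on the norm. We specify potentials without centering them. Averaging over one argument is a bounded operation in each norm considered, so centering multiplies the width by at most a constant. It does not change any $\theta_{ij}^{kl}$.

A quadratic potential of width $\lambda$ confines a sum of variables to the scale $\lambda^{-1/2}$. The next lemma reaches the smaller scale $\lambda^{-1/b}$.

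**Lemma 10.1.** *For each $\lambda\ge1$ there is a pairwise model on six main variables and at most $C\log^2(2\lambda)$ auxiliary variables with the following properties. Its width is at most $C\lambda$, its bivariate marginals lie in $[c,C]$, and all its edges have strength at least $1/6$. Moreover, $Z=\sum_{l=1}^6(X_l-\frac12)$ satisfies $\mathbb EZ^4\le C\lambda^{-4/b}$.*

*Proof.* Write $y_l=x_l-\frac12$, so that $\phi_1(x_l)=\sqrt{12}\,y_l$. First let the norm be $C^b$ with $b\le2$.

*Construction.* Let $H$ be the largest integer with $2^{bH}\le\lambda$, and put $\eta=2^{-H}\asymp\lambda^{-1/b}$. Take $(m_1,\dots,m_6)=(1,3,9,27,81,-121)$ and define
$$F_j(x,u)=\prod_{l=1}^6\Big\{1+\tfrac12\cos\big(2\pi(2^jy_l-m_lu)\big)\Big\}.$$
By uniqueness of balanced ternary expansions, the only solutions of $\sum_lk_lm_l=0$ in $\{-1,0,1\}^6$ are $0$ and $\pm(1,\dots,1)$. Expanding the cosines into exponentials therefore gives
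$$\int_0^1F_j(x,u)\,du=1+2\cdot4^{-6}\cos(2\pi2^jZ)\ \propto\ 1-c_1\sin^2(\pi2^jZ), \tag{10}$$
where $c_1\in(0,1/2)$ is an absolute constant.

Fix an integer $K$ with $(1-c_1/2)^K\le2^{-6}$. For each $j=0,\dots,H$, introduce $n_j=K(H-j+1)$ auxiliary variables. Their total number $N_0$ is at most $C\log^2(2\lambda)$. The unnormalized density is $e^{-\lambda Z^2}$ times one factor
$$F_j(x,u)\,e^{12(u-1/2)Z}$$
for each auxiliary variable $u$ of level $j$.

This model is pairwise, and its width is at most $C\lambda+C\sum_jn_j2^{bj}\le C\lambda$. Two main variables have $\theta^{11}=-\lambda/6$. For a main and an auxiliary variable, the exponential contributes $1$ to $\theta^{11}$, and $\log F_j$ contributes at most $\log2$ in absolute value. So all edge strengths are at least $1/6$.

*The law of the main variables.* By (10), their density is proportional to a function $w(x)$ lying between the two values
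$$e^{-\lambda Z^2\pm6N_0|Z|}\,\Pi(Z),\qquad\text{where }\ \Pi(z)=\prod_{j=0}^H\{1-c_1\sin^2(\pi2^jz)\}^{n_j}\le1 .$$
We claim that
$$c\,1\{|Z|\le\eta\}\le w(x)\le C(1+|Z|/\eta)^{-6}. \tag{11}$$

For $|z|\le\eta$, we have $\Pi(z)\ge\exp(-C\sum_jn_j4^{j-H})\ge c$. Also $\lambda\eta^2\le4$ and $N_0\eta\le C$. This proves the lower bound.

For the upper bound, $e^{6N_0|z|-\lambda z^2/2}\le e^{18N_0^2/\lambda}\le C$, so $w\le Ce^{-\lambda Z^2/2}\Pi(Z)$. This suffices when $|Z|\le\eta$. If $\eta<|z|\le1/2$, there is a level $0\le j<H$ with $1/4<2^j|z|\le1/2$. That level alone gives
$$\Pi(z)\le(1-c_1/2)^{n_j}\le2^{-6(H-j)}\le(\eta/|z|)^6 .$$
If $1/2<|z|\le3$, then $e^{-\lambda z^2/2}\le e^{-\lambda/8}\le C\eta^6$. This proves (11).

*Marginals.* A sum of four independent uniform variables on $[-\frac12,\frac12]$ has density at most $1$ everywhere and at least $1/48$ on $[-\frac32,\frac32]$. By (11), the integral of $w$ over any four coordinates thus lies between $c\eta$ and $C\eta$, whatever the values of the other two. So the main variables have bivariate marginals in $[c,C]$, and
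$$\mathbb EZ^4\le\frac C\eta\int_{\mathbb R} z^4(1+|z|/\eta)^{-6}\,dz\le C\eta^4 .$$
Given the main variables, the auxiliary variables are independent, with densities in $[c,C]$. This bounds the remaining bivariate marginals.

For $C^r$ with $r>2$ and $W_2^r$ with $r>3$, omit the auxiliary variables. Then $w=e^{-\lambda Z^2}$ satisfies (11) with $\eta=\lambda^{-1/2}$, and the same argument applies. ∎

*Proof of Theorem 5.8.* Let $\lambda\ge1$ be a small constant multiple of $\kappa$. We consider two choices,
$$N=0\qquad\text{and}\qquad N=\Big\lfloor\min\Big\{\frac s2,\frac{\lambda^2}{144\rho}\Big\}\Big\rfloor\ge1 .$$
The assumption on $d$ ensures that $N\le d^{1/5}$.

*The models.* Put $m=\lfloor d^{1/4}\rfloor$. The null model $p_0$ has $m$ independent groups. Each group contains two independent copies of the model of Lemma 10.1, called blocks, and $N$ pools of $m$ independent uniform variables. This uses at most $d$ variables, and any others are independent and uniform.

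An alternative selects a group and a set $\mathcal T$ containing one variable from each of its pools. Let $S$ be the sum of the statistics $Z$ of its two blocks. Then $|S|\le6$ and $\mathbb E_0S^4\le C\eta^4$, where now $\eta=\lambda^{-1/b}$. Put $\beta=6\rho$. Let $a=\sqrt{24\beta/N}$ if $N\ge1$, and $a=0$ otherwise. For small $\rho$ we have $\beta\le1$, $a\le1$ and $Na\le\lambda$. The alternative has likelihood ratio
$$\mathcal L_{\mathcal T}=z_0^{-1}\exp\Big\{aS\sum_{k\in\mathcal T}\big(x_k-\tfrac12\big)-\beta S^2\Big\}$$
with respect to $p_0$, where $z_0$ is a normalizing constant.

Let $\Lambda(t)=\log\{\sinh(t/2)/(t/2)\}$ be the cumulant generating function of a centered uniform variable. The product formula for $\sinh$ gives $\Lambda\ge0$ and
$$t^2/24-t^4/2880\le\Lambda(t)\le t^2/24 .$$
Put $\zeta=\beta S^2-N\Lambda(aS)$. Then $0\le\zeta\le\beta S^2\le36$, and $\zeta\le a^2S^2$ when $N\ge1$. Also $z_0=\mathbb E_0e^{-\zeta}\ge e^{-36}$.

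*The models satisfy the assumptions.* Their width is at most $C(\lambda+\beta+Na)\le\kappa$, and their degree is at most $C\log^2\kappa+N\le s$. Integrate out all but at most two pool variables. The resulting density ratio between an alternative and $p_0$ lies in $[c,C]$, because $a|S|$, $N\Lambda(aS)$ and $\beta S^2$ are bounded. So the bivariate marginals lie in $[c,C]$.

Under $p_0$, no edge joins different blocks. Under an alternative, the main variables of the two selected blocks are joined by edges of strength $\beta/6=\rho$. When $N=0$, every edge of every model has strength at least $\rho$.

*The models cannot be distinguished.* Likelihood ratios for different groups are independent under $p_0$. Within one group, if $|\mathcal T\cap\mathcal T'|=k$, integrating over the pools gives
$$\mathbb E_0[\mathcal L_{\mathcal T}\mathcal L_{\mathcal T'}]=z_0^{-2}\,\mathbb E_0\Big[e^{-2\zeta}e^{k\{\Lambda(2aS)-2\Lambda(aS)\}}\Big].$$
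The second exponent is at most $ka^2S^2/6\le144$, so its exponential is at most $1+Cka^2S^2$. Moreover, $\mathbb E_0e^{-2\zeta}=z_0^2+\mathrm{Var}_0(e^{-\zeta})\le z_0^2+\mathbb E_0\zeta^2$. Hence
$$\mathbb E_0[\mathcal L_{\mathcal T}\mathcal L_{\mathcal T'}]\le1+C\,\mathbb E_0\zeta^2+Cka^2\eta^2\le e^{C_2(1+k)\iota},\qquad\iota=\begin{cases}\rho^2\eta^4,&N=0,\\ \rho\eta^2/N,&N\ge1.\end{cases}$$

Suppose $C_2n\iota\le\frac1{20}\log d$. For independent uniform choices of $\mathcal T$ and $\mathcal T'$ in one group, $k$ is binomial with parameters $N$ and $1/m$. The chi-squared divergence of the uniform mixture of the $n$-sample alternatives from $p_0^{\otimes n}$ is therefore at most
$$\frac1m\,\mathbb E\,d^{(1+k)/20}\le\frac{d^{1/20}}m\exp\Big(\frac{Nd^{1/20}}m\Big)\le Cd^{-1/5}.$$
For large $d$, the total variation distance is then below $1/3$.

Suppose an estimator succeeded with probability at least $2/3$ under all these models. Checking whether $\widehat E$ joins two different blocks would give a test with both error probabilities at most $1/3$, a contradiction.

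The choice $N=0$ covers $n\le c\kappa^{4/b}\rho^{-2}\log d$, using only models with $E=E_\rho$. The other choice covers $n\le c\kappa^{2/b}\min\{s/\rho,\kappa^2/\rho^2\}\log d$. Since $\mathcal N(s)$ is at most twice the larger of its two terms, the theorem follows. ∎
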